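# DETERMINISTIC LINEAR PROGRAMMING WITH FEW FACTORIZATIONS: NEARLY MATCHING BOUNDS ON THE NUMBER OF SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reduced dimension method of Yu and Sun uses the same matrix in every linear system, whereas Newton-type methods change it at each iteration. We study deterministic methods that use at most $r$ matrices and see the constraints only through solves and products. For linear programs with $n$ variables and a known point on the central path, we prove that the worst-case relative error after $k$ such calls is at least $(c_0n/k^2)^r$. Here $c_0>0$ is an absolute constant, $n$ is even and $\sqrt n\le k\le c_0n/r$. Conversely, $O(r\sqrt n\,\varepsilon^{-1/(2r)}\log^2n)$ solves give relative error $\varepsilon\le4^{-r}$, if work that does not involve the constraint matrix is not counted. Hence, in this range, the best error with one matrix is $n/k^2$ up to logarithmic factors.

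**Keywords:** Linear programming, Reduced dimension method, Factorization, Oracle complexity, Lower bound.

**AMS(2000) Subject Classification 90C05, 90C60, 65K05**

## 1. Introduction

We study the pair of linear programs

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\},\tag{1}$$

where $A\in R^{m\times n}$ has full row rank. Many algorithms for (1) spend their time on linear systems

$$\begin{pmatrix}D&-A^T\\A&\beta I\end{pmatrix}\begin{pmatrix}d^x\\d^y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad D\text{ symmetric positive definite},\ \beta\ge0.\tag{2}$$

A new pair $(D,\beta)$ calls for a new factorization, while a new right-hand side is much cheaper.

Interior point methods [Wright, 1997] and smoothing methods [Engelke and Kanzow, 2002] change $D$ at every iteration. From a point on the central path, a short-step method reduces the duality gap by a factor $\varepsilon$ with $O(\sqrt n\log(1/\varepsilon))$ matrices and as many solves. [Lee and Sidford, 2019] replace $n$ by the rank, up to logarithmic factors. Low-rank updates lower the cost of changing the matrix [Karmarkar, 1984], [Vaidya, 1990], [Cohen, Lee and Song, 2021].

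The reduced dimension method of [Yu and Sun, 2009] lies at the other extreme. It keeps $D=I$ and $\beta=1$ throughout. Its authors prove global convergence and ask how fast convergence could be obtained. We ask how much speed is possible with one matrix, and how much each further matrix adds.

The published lower bounds that we know do not settle this. Those of [Todd and Ye, 1996], [Deza, Nematollahi and Terlaky, 2008] and [Allamigeon, Gaubert and Vandame, 2022] concern particular families of interior point methods. Those of [Applegate et al., 2023] and [Chen et al., 2026] concern linear-span methods with a fixed oracle. Those of [Kornowski and Shamir, 2025] and [Diakonikolas and Kornowski, 2026] concern matrix-vector products. None allows a method to choose a new matrix from what it has learned.

We answer the question, up to logarithmic factors and powers of $r$, for deterministic black-box methods started on the central path. In the range specified in Corollary 1, the number of calls needed with $r$ matrices is

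$$\min\{n,\ \sqrt n\,\varepsilon^{-1/(2r)}\}.$$

The lower bound allows dense matrices $D$, and holds even when $AA^T=I$. The upper bound uses only diagonal $D$. It shows that $O(\log(1/\varepsilon))$ matrices suffice to come within a factor $O(\log^2n)$ of the solve count of short-step methods.

The lower bound uses a resisting oracle in the sense of [Nemirovski and Yudin, 1983]. Its main step is a topological argument that rebuilds the oracle's certificate after each change of matrix. The algorithm uses entropy minimization over accumulated cuts, as in [Warmuth, Liao and Rätsch, 2006]. The idea that an entropy regularizer leaves few relevant directions of a matrix is due to [Karmarkar, O'Carroll and Sidford, 2025, 2026], who obtain the exponent $2/3$ for general matrix games. Our matrix is a projection, and a determinant argument gives the exponent $1/2$. Long steps followed by nonlinear recentering also appear in [arXiv:2612.24403], whose subject is running time.

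Section 2 defines the model and the algorithm. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 contains some final remarks.

Throughout, $\mathbf 1$ is the vector of ones, $\mathbf 1_J$ is the indicator of a set $J$, and $\|\cdot\|$ is the 2-norm. Minima, square roots, and the positive and negative parts $u^+,u^-$ of vectors are taken componentwise.

## 2. Algorithm

We consider problems (1) with

$$c=\mathbf 1,\qquad b=A\mathbf 1.\tag{3}$$

Then $(x,y,z)=(\mathbf 1,0,\mathbf 1)$ lies on the central path and has gap $n$. Any problem with a known point on its central path takes this form after a diagonal scaling and a shift of $y$.

An **$(r,k)$-method** is a deterministic procedure that is given $b$, makes at most $k$ calls, and returns a point $(x,y)$. A call is either a product $(x,y)\mapsto(Ax,A^Ty)$ or an exact solution of (2). At most $r$ different pairs $(D,\beta)$ may be used. The first pair is fixed in advance. The others may depend on all previous answers, and all pairs remain available once introduced. Other computation is free.

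Thus $k$ iterations of the reduced dimension method form a $(1,O(k))$-method. This remains true with any deterministic relaxation, extrapolation or restart rule.

With $z=c-A^Ty$, we measure the output by

$$E(x,y)=\max\Big\{\frac{c^Tx-b^Ty}{n},\ \|Ax-b\|,\ \|x^-\|_\infty,\ \|z^-\|_\infty\Big\}.$$

For a feasible point this is the gap divided by the initial gap. We also use

$$\rho(x,y)=\big(\|\min(x,z)\|^2+\|Ax-b\|^2\big)^{1/2},$$

whose square is the quantity in the stopping test of [Yu and Sun, 2009].

The algorithm works in phases, with one matrix per phase. A phase starts from a feasible pair satisfying

$$x_iz_i\ge\mu/4\quad(1\le i\le n),\qquad x^Tz\le n\mu.\tag{5}$$

It produces a feasible pair satisfying (5) with $\theta\mu$ in place of $\mu$, where $0<\theta\le1/4$ is given.

Take $D=\mathrm{diag}(z_i/x_i)$ and $\beta=0$. Multiply primal vectors by $\mu^{-1/2}D^{1/2}$ and dual slacks by $\mu^{-1/2}D^{-1/2}$. Both $x$ and $z$ become the same vector $v$, with $v\ge\mathbf 1/2$ and $\|v\|^2\le n$. Put

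$$\bar u=(v,v),\qquad W=D^{1/2}\ker A,\qquad L=W\times W^\perp.$$

The scaled pairs $u=(x',z')$ that satisfy the linear constraints form the set $\bar u+L$. On this set,

$$x'^Tz'=\bar u^Tu-\|v\|^2.$$

A solve with right-hand side $(D^{1/2}w,0)$ gives the projection $D^{1/2}d^x$ of $w$ onto $W$. So the orthogonal projection $\Pi$ onto $L$ costs two solves.

Let $\kappa=3\theta n/4$, and define

$$\begin{aligned}
K&=\{(x',z')\ge0: x_i'z_i'\ge\theta/4\text{ for all }i\},\\
X&=\{u\in K:\bar u^Tu\le\|v\|^2+\theta n/4\},\\
Y&=\{w\ge0:\bar u^Tw\le2n,\ (w-\bar u)^T(u-\bar u)\ge\kappa\text{ for all }u\in X\}.
\end{aligned}$$

These sets are closed and convex, and can be formed without further calls. Points of $X$ and $Y$ have 1-norm at most $4n$. Finally, let $\phi(u)=\sum_i(1+u_i)\ln(1+u_i)$.

**Algorithm 1 (One Phase with a Fixed Matrix)**

Step 0 Set $L_0=N_0=\{0\}$ and $t=0$.

Step 1 Let $\hat u_t$ minimize $\bar u^Tu$ over $K\cap(\bar u+L_t)$. If $\bar u^T\hat u_t\le\|v\|^2+\theta n$, return $\hat u_t$.

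Step 2 Let $u_t$ minimize $\phi$ over $X\cap(\bar u+N_t^\perp)$. Let $w_t$ minimize $\phi$ over $Y\cap(\bar u+L_t^\perp)$.

Step 3 Set

$$L_{t+1}=L_t+\mathrm{span}\{\Pi(u_t-\bar u)\},\qquad N_{t+1}=N_t+\mathrm{span}\{(I-\Pi)(w_t-\bar u)\}.$$

Increase $t$ by one and go to Step 1.

An iteration costs four solves. Since $L_t\subset L$, the returned point is feasible and, after unscaling, satisfies (5) with $\theta\mu$.

**Lemma 1** All minimizers in Algorithm 1 exist.

**Proof.** The point $\bar u>0$ is interior to $K$, so $\hat u_t$ exists. A strictly feasible problem has a central path [Wright, 1997, Chapter 2]. Its point with scaled products $\theta/4$ lies in $X\cap(\bar u+L)$. Since $N_t\perp L$, the point $u_t$ exists.

Suppose that Step 1 does not stop. The optimality condition for $\hat u_t$ gives $w\in\bar u+L_t^\perp$ such that $w^T(u-\hat u_t)\ge0$ for all $u\in K$. As $K+R^{2n}_+\subset K$, we have $w\ge0$. For $u\in X$,

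$$(w-\bar u)^T(u-\bar u)=(w-\bar u)^T(u-\hat u_t)\ge\bar u^T(\hat u_t-u)\ge\kappa.$$

Moreover $\sqrt\theta\,\bar u\in K$, so

$$\tfrac12w^T\bar u\ge w^T\hat u_t=w^T\bar u+\bar u^T(\hat u_t-\bar u)\ge w^T\bar u-n.$$

Hence $w\in Y$, and $w_t$ exists. ∎

## 3. Global Convergence

We first show that successive entropy minimizers span a small volume. Put $\Delta=6n\ln(6n)$.

**Lemma 2** Let $C_0\supset\dots\supset C_{2T+1}$ be nonempty compact convex subsets of $\{u\in R^{2n}_+:\|u\|_1\le4n\}$, and let $a_t$ minimize $\phi$ on $C_t$. Let $0\le t_0<\dots<t_T\le2T+1$, and let $F$ have the $T$ columns $a_{t_j}-a_{t_{j-1}}$. Then

$$\det(F^TF)^{1/(2T)}\le2(\ell+1)\Delta/T,\qquad\ell=\lceil\log_2(2T+2)\rceil.$$

**Proof.** We have $0\le\phi\le\Delta$ on $C_0$. Put $f_t=\sqrt{\mathbf 1+a_t}$. For $s<t$, optimality gives $\nabla\phi(a_s)^T(a_t-a_s)\ge0$. Together with the inequality $p\ln(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$, this yields

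$$\|f_t-f_s\|^2\le\phi(a_t)-\phi(a_s).\tag{6}$$

So the squared increments of $f_t$ over nonoverlapping intervals sum to at most $\Delta$.

Let $\bar f=\max_tf_t$ componentwise. We bound it by the Rademacher–Menshov argument. Each interval $[0,t]$ is a union of dyadic intervals, at most one of each of $\ell$ lengths. For a fixed length, the componentwise maximum of the absolute increments has norm at most $\sqrt\Delta$. Therefore

$$\|\bar f\|\le\|f_0\|+\ell\sqrt\Delta\le(\ell+1)\sqrt\Delta.$$

Since $|a_t-a_s|\le2\bar f\,|f_t-f_s|$ componentwise, (6) gives $F=\mathrm{diag}(2\bar f)F'$ with $\|F'\|_F^2\le\Delta$. The singular values of $F$ therefore sum to at most $2\|\bar f\|\,\|F'\|_F\le2(\ell+1)\Delta$. The arithmetic–geometric mean inequality finishes the proof. ∎

**Lemma 3** Algorithm 1 stops after $O(\sqrt{n/\theta}\,\log^2n)$ iterations.

**Proof.** Suppose that iterations $0,\dots,2T+1$ are completed, with $T\ge1$. Put $M_{s,t}=(u_s-\bar u)^T\Pi(w_t-\bar u)$.

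If $s<t$, then $\Pi(u_s-\bar u)\in L_t$, so $M_{s,t}=0$. If $s>t$, then $(I-\Pi)(w_t-\bar u)\in N_s$, so

$$M_{s,t}=(u_s-\bar u)^T(w_t-\bar u)\ge\kappa.$$

Let $F$ and $G$ have the columns $u_{2j}-u_{2j-2}$ and $w_{2j-1}-w_{2j+1}$, for $1\le j\le T$. Entry $(j,l)$ of $F^T\Pi G$ is

$$M_{2j,2l-1}-M_{2j,2l+1}-M_{2j-2,2l-1}+M_{2j-2,2l+1}.$$

It vanishes for $l>j$ and is at least $\kappa$ for $l=j$. The matrix is thus triangular and nonsingular, so $T\le2n$. By Lemma 2,

$$\kappa^T\le\det(F^T\Pi G)\le\det(F^TF)^{1/2}\det(G^TG)^{1/2}\le\big(2(\ell+1)\Delta/T\big)^{2T}.$$

Hence $T\le2(\ell+1)\Delta/\sqrt\kappa$, where $\ell=O(\log n)$. ∎

**Theorem 1** Let $n\ge2$, $r\ge1$ and $0<\varepsilon\le4^{-r}$. There is an $(r,k)$-method with

$$k=O\big(r\sqrt n\,\varepsilon^{-1/(2r)}\log^2n\big)$$

that returns a feasible point with $E\le\varepsilon$ for every problem (1), (3). It uses only diagonal matrices $D$, with $\beta=0$.

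**Proof.** The starting point satisfies (5) with $\mu=1$ and gives $D=I$. Run $r$ phases with $\theta=\varepsilon^{1/r}$, and apply Lemma 3. One more solve recovers $y$ from the final $z$. ∎

## 4. Lower Bound

Let $n$ be even and $m=n/2$. An adversary will choose $A$ gradually, with $AA^T=I$. It maintains orthogonal subspaces $P$ and $S$ of $R^n$, which will lie in $\ker A$ and in the range of $A^T$, respectively.

A **certificate** is a triple $(\xi,\zeta,\gamma)$ with

$$\xi,\zeta\ge0,\qquad\mathbf 1-\xi\perp S,\qquad\mathbf 1-\zeta\perp P,\qquad\mathbf 1^T(\xi+\zeta)=n-\gamma.\tag{7}$$

For all $x\in\mathbf 1+P$ and $z\in\mathbf 1+S$, it gives

$$x^Tz=\mathbf 1^T(x+z)-n=\gamma+z^T\xi+x^T\zeta.\tag{8}$$

So every nonnegative pair in these affine spaces has gap at least $\gamma$.

The adversary makes two kinds of **moves**.

- A **split** for a symmetric positive definite $H$ and a vector $f$ enlarges $P$ and $S$, each by at most one dimension, so that $f\in HP+S$.
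- A **padding** adds to $S$ a nonzero vector orthogonal to $P$, $S$ and $\mathbf 1-\xi$. It preserves (7).

The next lemma shows that a split can be made without decreasing $\gamma$, provided $\xi$ and $\zeta$ have room to move.

**Lemma 4** Let (7) hold with $\gamma\ge0$ and $\dim P+\dim S\le n-3$. Put $\Gamma=\gamma+\xi^T\zeta$. Given $H$ and $f$, there are subspaces $V,V'$ of codimension at most $\dim P+\dim S+4$ with the following property. Suppose that $h\in V$ and $h'\in V'$ satisfy

$$h^Th'=0,\qquad\xi+h\ge0,\qquad\zeta+h'\ge0,\qquad(h^THh)(h'^TH^{-1}h')\ge4\Gamma^2.$$

Then there is a split after which $(\xi+h,\zeta+h',\gamma)$ is a certificate.

**Proof.** The spaces $H^{1/2}P$ and $H^{-1/2}S$ are orthogonal. Let $Z$ be the orthogonal complement of their sum, and let $R_Z$ be the orthogonal projection onto $Z$. Put

$$a_1=R_ZH^{1/2}(\mathbf 1-\xi),\qquad a_2=R_ZH^{-1/2}(\mathbf 1-\zeta),\qquad a_3=R_ZH^{-1/2}f.$$

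By (7), $a_1^Ta_2=(\mathbf 1-\xi)^T(\mathbf 1-\zeta)=\Gamma$.

Let $V$ consist of the $h$ with $\mathbf 1^Th=0$ such that $H^{1/2}h$ lies in $Z$ and is orthogonal to $a_1,a_2,a_3$. Define $V'$ in the same way with $H^{-1/2}h'$. Put

$$a_1'=a_1-H^{1/2}h,\qquad a_2'=a_2-H^{-1/2}h'.$$

For all real $\alpha_1,\alpha_2$,

$$\|\alpha_1a_1'+\alpha_2a_2'\|^2-\|\alpha_1a_1-\alpha_2a_2\|^2=4\alpha_1\alpha_2\Gamma+\alpha_1^2h^THh+\alpha_2^2h'^TH^{-1}h'\ge0.$$

Hence the functional $\alpha_1a_1'+\alpha_2a_2'\mapsto a_3^T(\alpha_1a_1-\alpha_2a_2)$ is well defined and has norm at most $\|a_3\|$. Since $\dim Z\ge3$, it is represented by some $a_4\in Z$ with $\|a_4\|=\|a_3\|$. Thus

$$(a_3-a_4)^Ta_1'=0,\qquad(a_3+a_4)^Ta_2'=0.\tag{9}$$

Add $p=H^{-1/2}(a_3+a_4)/2$ to $P$, and $s=H^{1/2}(a_3-a_4)/2$ to $S$. The enlarged spaces are orthogonal, because $a_3,a_4\in Z$ have equal norms. We have $Hp+s=H^{1/2}a_3$, which differs from $f$ by an element of the old space $HP+S$.

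Finally, $h$ is orthogonal to the old $S$ and $h'$ to the old $P$. The equations (9) say that $s\perp\mathbf 1-\xi-h$ and $p\perp\mathbf 1-\zeta-h'$. ∎

To apply Lemma 4 many times, we need a certificate with many large entries but a small product $\xi^T\zeta$. Discarding unwanted entries destroys the equations in (7). The following lemma restores them by changing few coordinates, without increasing their products beyond a common scaling.

**Lemma 5** Let $(\xi^0,\zeta^0,\gamma_0)$ be a certificate with $(\xi^0)^T\zeta^0\le\gamma_0$. Suppose that

$$0\le\xi^1\le\xi^0/5,\qquad0\le\zeta^1\le\zeta^0/5,\qquad0<\gamma_1\le\gamma_0/10.$$

Then there are $\sigma\ge1$ and a certificate $(\xi,\zeta,\sigma^2\gamma_1)$ such that

(a) $\xi_i\zeta_i\le\sigma^2\xi_i^1\zeta_i^1$ for all $i$;

(b) $(\xi_i,\zeta_i)=\sigma(\xi_i^1,\zeta_i^1)$ for all but at most $q=\dim P+\dim S+1$ indices.

**Proof.** The triple $(\mathbf 1,\mathbf 1,-n)$ satisfies (7). Mixing in a small amount of it, we may replace the hypotheses by

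$$\xi^0,\zeta^0>0,\qquad\xi^1\le\xi^0/4,\qquad\zeta^1\le\zeta^0/4,\qquad\gamma_0/4-G/12>\gamma_1,\tag{10}$$

where $G=(\xi^0)^T\zeta^0$.

For $\omega=(p,s,\tau)$ in the $q$-dimensional space $\Omega=P\times S\times R$, write

$$x=\tau\mathbf 1+p,\qquad z=\tau\mathbf 1+s,\qquad\nu=\mathbf 1^T(x+z)-\tau n.$$

Then $x^Tz=\tau\nu$. The equations in (7) hold exactly when the linear functional $\nu-\tau\gamma-z^T\xi-x^T\zeta$ vanishes on $\Omega$. We shall find such a triple by Brouwer's theorem.

*A cover of the sphere.* Put

$$\Lambda_0(\omega)=\nu-\tau\gamma_1-(z^+)^T\xi^1-(x^+)^T\zeta^1.$$

Consider the following open subsets of the unit sphere of $\Omega$:

$$\begin{aligned}
U_0&=\{\Lambda_0>0\},&U_\infty&=\{\tau<0,\ \nu<0\},\\
U_i&=\{z_i\xi_i^0<\min(0,x_i\zeta_i^0)\},&U_i'&=\{x_i\zeta_i^0<\min(0,z_i\xi_i^0)\}.
\end{aligned}$$

We claim that they cover the sphere. Let $\omega$ lie in no $U_i$ and no $U_i'$. For each $i$, the numbers $z_i\xi_i^0$ and $x_i\zeta_i^0$ are either both nonnegative, or negative and equal. So all $x_iz_i\ge0$, and $\tau\nu\ge0$. By the Cauchy–Schwarz inequality,

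$$(z^-)^T\xi^0+(x^-)^T\zeta^0\le2\sqrt{\tau\nu G}.\tag{11}$$

Since $z^T\xi^0+x^T\zeta^0=\nu-\tau\gamma_0$, (10) and (11) give

$$\Lambda_0\ge\tfrac34\nu+\tau(\gamma_0/4-\gamma_1)-\tfrac12\sqrt{\tau\nu G}.\tag{12}$$

There are three cases.

- If $\tau>0$, then $\nu\ge0$ and $\frac12\sqrt{\tau\nu G}\le\frac34\nu+\tau G/12$. So $\Lambda_0>0$ by (10) and (12).
- If $\tau=0$, then (11) gives $x,z\ge0$. They are not both zero, so $\nu>0$, and $\Lambda_0>0$ by (12).
- If $\tau<0$, then $\nu\le0$. If $\nu$ were zero, (11) would give $x,z\ge0$ and hence $\nu\ge-\tau n>0$. So $\omega\in U_\infty$.

This proves the claim.

*A continuous family of triples.* Triangulate the sphere so finely that the star of each vertex lies in one set of the cover. Group the barycentric coordinates accordingly and multiply them by $2q$. This gives continuous nonnegative functions $\psi_0,\psi_\infty,\psi_i,\psi_i'$ with sum $2q$. Each vanishes outside its own set, and at most $q$ are nonzero at any point. In particular, one of them is at least 2 at every point.

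Extend these functions to the unit ball by positive homogeneity. For a constant $M>0$, define on the ball

$$\begin{aligned}
\sigma&=1+M\psi_\infty,\\
\hat\xi_i&=(1-\psi_i-\psi_i')^+\xi_i^1+M(\psi_i-1)^+,\\
\hat\zeta_i&=(1-\psi_i-\psi_i')^+\zeta_i^1+M(\psi_i'-1)^+.
\end{aligned}$$

The sets $U_i$ and $U_i'$ are disjoint, so $\psi_i\psi_i'=0$. Therefore $\hat\xi_i\hat\zeta_i\le\xi_i^1\zeta_i^1$. Also, $(\hat\xi_i,\hat\zeta_i)=(\xi_i^1,\zeta_i^1)$ for all but $q$ indices.

*The fixed point.* Let $\Phi(\omega)$ be the linear functional

$$\nu/\sigma-\tau\sigma\gamma_1-z^T\hat\xi-x^T\hat\zeta$$

on $\Omega$, with the coefficients $\sigma,\hat\xi,\hat\zeta$ evaluated at $\omega$. The map $\Phi$ is continuous on the ball.

On the sphere, $\psi_\infty>0$ implies $\tau,\nu<0$. Likewise, $\psi_i>0$ implies $z_i<0$, and $\psi_i'>0$ implies $x_i<0$. Hence

$$\langle\Phi(\omega),\omega\rangle\ge\Lambda_0+M\Big[\psi_\infty|\tau|\gamma_1+\sum_i(\psi_i-1)^+|z_i|+\sum_i(\psi_i'-1)^+|x_i|\Big].$$

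On the compact set where $\Lambda_0\le0$, we have $\psi_0=0$. Another function is at least 2 there, so the bracket is positive. It is also continuous and does not depend on $M$. For large $M$, therefore, $\langle\Phi(\omega),\omega\rangle>0$ on the whole sphere.

By Brouwer's theorem, $\Phi$ vanishes at some point of the ball. At that point, $(\sigma\hat\xi,\sigma\hat\zeta,\sigma^2\gamma_1)$ is the required certificate. ∎

We say that a certificate has **level $\delta>0$ on a set $J$** if

$$\gamma=n\delta^2,\qquad\xi^T\zeta\le\gamma,\qquad\xi_i=\zeta_i=\delta\quad(i\in J).$$

The next lemma shows that the adversary loses level only when a matrix is introduced, and not when it is used.

**Lemma 6** Let $T\ge\max(2,\sqrt n)$ be an integer bounding the total number of moves, past and future. Let $\mathcal H$ be a set of at most $T$ symmetric positive definite matrices. Suppose that the adversary has a certificate of level $\delta$ on $J$, where $|J|\ge7n/8+105T$.

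Then there are $J'$ and $\delta'$ with

$$|J'|\ge|J|-105T,\qquad\delta'\ge\frac{\delta\sqrt n}{7680\,T},$$

such that the adversary can keep a certificate of level $\delta'$ on $J'$ through any sequence of paddings and of splits with matrices in $\mathcal H$.

**Proof.** For $H\in\mathcal H$, let $Q_H$ project onto the span of $n/2$ orthonormal eigenvectors with the largest eigenvalues. For a median eigenvalue $\lambda_H$,

$$H\succeq\lambda_HQ_H,\qquad H^{-1}\succeq\lambda_H^{-1}(I-Q_H).\tag{13}$$

On any set of at least $7n/8$ indices, the diagonal entries of $Q_H$ sum to at least $3n/8$. The same holds for $I-Q_H$.

*Concentrating mass.* Put $d=48T$. Consider the vectors $w$, supported on $J$, such that $0\le w_i\le n/d$ and $w-\mathbf 1_J$ is orthogonal to $S$, to $\mathbf 1$, and to the diagonal of each $Q_H$. They form a polytope containing $\mathbf 1_J$, defined by the bounds and at most $3T$ equations.

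Choose a vertex $w$. At most $3T$ of its entries lie strictly between the bounds. Thus $B_0=\{i:w_i=n/d\}$ has at most $d$ elements, $|\mathrm{supp}\,w|\le51T$, and

$$\sum_{i\in B_0}(Q_H)_{ii}\ge3d/8-3T=15T\qquad(H\in\mathcal H).\tag{14}$$

Repeat this on $J_1=J\setminus\mathrm{supp}\,w$, with $P$ and $I-Q_H$ in place of $S$ and $Q_H$. We obtain $w'$ and $B_0'$. Put

$$\xi^0=\xi+\tfrac\delta2(w-\mathbf 1_J),\qquad\zeta^0=\zeta+\tfrac\delta2(w'-\mathbf 1_{J_1}).$$

Then $(\xi^0,\zeta^0,\gamma)$ is a certificate. Since $\zeta$ is constant on $J$ and $\xi^0$ is constant on $J_1$, we have $(\xi^0)^T\zeta^0=\xi^T\zeta\le\gamma$.

*Lowering the level.* Let $J_2=J_1\setminus\mathrm{supp}\,w'$, and put

$$\eta_1=\frac{\delta n}{10d},\qquad\delta_1=\frac{\eta_1}{16\sqrt n}=\frac{\delta\sqrt n}{7680\,T}.$$

Apply Lemma 5 with

$$\xi^1=\eta_1\mathbf 1_{B_0}+\delta_1\mathbf 1_{J_2},\qquad\zeta^1=\eta_1\mathbf 1_{B_0'}+\delta_1\mathbf 1_{J_2},\qquad\gamma_1=n\delta_1^2.$$

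Its hypotheses hold because $\delta_1\le\delta/10$. Remove its exceptional indices, at most $3T$ in number, from $B_0,B_0',J_2$. Call the remaining disjoint sets $B,B',J'$.

The new certificate has level $\delta'=\sigma\delta_1$ on $J'$, and $|J'|\ge|J|-105T$. With $\eta=16\sqrt n\,\delta'$, it satisfies

$$(\xi_i,\zeta_i)=(\eta,0)\text{ on }B,\qquad(\xi_i,\zeta_i)=(0,\eta)\text{ on }B',\qquad\Gamma\le2n\delta'^2=\eta^2/128.$$

By (14), the principal submatrix of $Q_H$ on $B$ has trace at least $12T=d/4$. It has at most $d$ eigenvalues, all in $[0,1]$, so at least $d/8=6T$ of them are at least $1/8$. By (13),

$$h^THh\ge\lambda_H\|h\|^2/8\tag{15}$$

on a subspace of dimension at least $6T$ of the vectors supported on $B$. Similarly, $h'^TH^{-1}h'\ge\|h'\|^2/(8\lambda_H)$ on such a subspace for $B'$.

*Making the splits.* For each split, choose $h$ in the subspace of (15) such that

- $h$ lies in the space $V$ of Lemma 4;
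- $h$ is orthogonal to $\xi-\eta\mathbf 1$;
- $h_i=0$ whenever $\xi_i<\eta/2$;
- $\|h\|=\eta/2$.

The second and fourth conditions increase $\sum_{i\in B}(\xi_i-\eta)^2$ by exactly $\eta^2/4$ per split. So at most $T$ indices of $B$ have $\xi_i<\eta/2$. Altogether there are at most $3T+5<6T$ linear conditions, and $h$ exists. The last two conditions give $\xi+h\ge0$.

Choose $h'$ on $B'$ in the same way. Then $h^Th'=0$, and

$$(h^THh)(h'^TH^{-1}h')\ge(\eta^2/32)^2\ge4\Gamma^2.$$

So Lemma 4 applies. The split leaves $\gamma$, $\xi^T\zeta$ and the entries on $J'$ unchanged. ∎

We can now prove the main result.

**Theorem 2** Let $c_0=10^{-11}$. Let $n$ be even, and let $r,k$ be positive integers with $\sqrt n\le k\le c_0n/r$. For every $(r,k)$-method there is a problem (1), (3), with $m=n/2$ and $AA^T=I$, on which its output satisfies

$$E(x,y)\ge\Big(\frac{c_0n}{k^2}\Big)^r\qquad\text{and}\qquad\rho(x,y)\ge\Big(\frac{c_0n}{k^2}\Big)^r.$$

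**Proof.** *Answering calls by moves.* Besides $P$ and $S$, the adversary keeps a linear isometry $U$ from a subspace of $R^m$ onto $S$. It extends $U$ whenever $S$ grows. Call $A$ *consistent* if $AA^T=I$, $P\subset\ker A$, and $A^T$ extends $U$.

To evaluate $A^Tg$, use $U$. If $g$ is outside its domain, first make a padding and extend $U$ to $g$.

To evaluate $Ax$, make a split with $H=I$ and write $x=p+s$ with $p\in P$, $s\in S$. Then $Ax=U^{-1}s$.

To solve (2), first evaluate $A^Tg$. Then make a split with $H=(D^{-1}+\beta I)^{-1}$ to obtain

$$Hp+s=H(A^Tg-D^{-1}f),\qquad p\in P,\ s\in S.$$

Return $d^x=D^{-1}(f+s)$ and $d^y=U^{-1}s$. For every consistent $A$ we have $A^Td^y=s$ and $d^x+\beta s=A^Tg-p$. These two equations imply (2).

Thus a call takes at most two moves. One move at the start supplies $b=A\mathbf 1$. Two moves at the end evaluate $A(x-\mathbf 1)$ and $A^Ty$ for the output. Hence $T=2k+3\le5k$ bounds the number of moves, and $T<m$.

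At the end, extend $U$ to an isometry from $R^m$ into $P^\perp$, and let $A$ be its transpose. This matrix is consistent with all answers. Being deterministic, the method makes the same calls on this problem and returns the same output.

*The certificate.* Initially $P=S=\{0\}$, and $\xi=\zeta=(\sqrt2-1)\mathbf 1$ gives a certificate of level $\sqrt2-1$ on all indices.

Apply Lemma 6 before the first move, with $\mathcal H$ consisting of $I$ and the matrix $H$ of the first pair $(D,\beta)$. Apply it again whenever the method introduces a new pair, each time adding the new $H$ to $\mathcal H$. There are at most $r$ applications. Their hypotheses hold because $r+1\le T$ and $105Tr\le n/8$. The final certificate therefore satisfies

$$\frac\gamma n\ge(\sqrt2-1)^2\Big(\frac{n}{(38400k)^2}\Big)^r\ge8\Big(\frac{c_0n}{k^2}\Big)^r.\tag{16}$$

*The error.* Write $x-\mathbf 1=p+s$ with $p\in P$, $s\in S$, and put $\hat x=\mathbf 1+p$. Then $A\hat x=b$ and $\|x-\hat x\|=\|Ax-b\|$. Also $z\in\mathbf 1+S$. Since $\mathbf 1^T(\xi+\zeta)\le n$, (8) gives

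$$\gamma\le\hat x^Tz+n\max\{\|\hat x^-\|_\infty,\|z^-\|_\infty\}.\tag{17}$$

Now $\hat x^Tz=c^T\hat x-b^Ty\le(n+\sqrt n)E$, and the maximum in (17) is at most $2E$. Hence $\gamma\le4nE$.

It remains to show that $\gamma\le8n\rho$. As $\gamma\le n$, we may assume $\rho\le1/8$. Put $e=\min(\hat x,z)$, so that $\|e\|\le2\rho\le1/4$. The numbers $\hat x_i+z_i-2e_i$ are nonnegative, and $\mathbf 1^T(\hat x+z)=n+\hat x^Tz$. Therefore

$$\hat x^Tz=\sum_ie_i(\hat x_i+z_i-2e_i)+\|e\|^2\le\|e\|\,(2n+\hat x^Tz).$$

This gives $\hat x^Tz\le6n\rho$. The maximum in (17) is at most $\|e\|\le2\rho$, so $\gamma\le8n\rho$. Both claims now follow from (16). ∎

For even $n$, let $k^\star(n,r,\varepsilon)$ be the least $k$ for which some $(r,k)$-method achieves $E\le\varepsilon$ on all problems (1), (3) with $m=n/2$.

**Corollary 1** There are absolute constants $c_1,C_1>0$ such that, for even $n$, $r\le c_1\sqrt n$ and $0<\varepsilon\le c_1^r$,

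$$c_1\min\Big\{\frac nr,\ \sqrt n\,\varepsilon^{-1/(2r)}\Big\}\le k^\star(n,r,\varepsilon)\le\min\Big\{\frac n2,\ C_1r\sqrt n\,\varepsilon^{-1/(2r)}\log^2n\Big\}.$$

**Proof.** The upper bounds follow from Theorem 1 and from the fact that $m$ products reveal $A$. For the lower bound, let $k$ be the integer part of

$$\min\Big\{c_0n/r,\ \tfrac12\sqrt{c_0n}\,\varepsilon^{-1/(2r)}\Big\}.$$

If $c_1$ is small enough, then $k\ge\sqrt n$. Theorem 2 gives $E\ge4^r\varepsilon>\varepsilon$ for every $(r,k)$-method on some problem. ∎

**Corollary 2** Fix $a>0$, put $\varepsilon=n^{-a}$, and let $n\to\infty$ through even values.

(a) For each fixed $r$, we have $k^\star=n^{\min\{1,\ 1/2+a/(2r)\}+o(1)}$.

(b) To have $k^\star\le\sqrt n(\log n)^{O(1)}$, it is necessary and sufficient to allow a number of matrices of order $\log n/\log\log n$.

**Proof.** Part (a) follows from Corollary 1. For sufficiency in (b), use Theorem 1 with $r=\lceil\log n/\log\log n\rceil$, which gives $\varepsilon^{-1/(2r)}\le(\log n)^{a/2}$.

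For necessity, we may assume $r\le\log n$. Theorem 2 with $k=\lceil\sqrt n(\log n)^\alpha\rceil$, for a fixed $\alpha>0$, requires

$$n^{-a}\ge\big(c_0/(4\log^{2\alpha}n)\big)^r.$$

Hence $r=\Omega(\log n/\log\log n)$. ∎

## 5. Conclusion

No deterministic modification of the reduced dimension method that keeps its matrix, and accesses $A$ only through products and solves, can match the worst-case linear rate of interior point methods. For even $n$ and $\sqrt n\le k\le c_0n$, both its error and its stopping residual can still be $c_0n/k^2$ after $k$ calls. The hard problem depends on the method and on $k$, so this does not exclude eventual linear convergence on each fixed problem.

For the error $E$, a one-matrix method attains this bound up to logarithmic factors. When $AA^T=I$, it can use the matrix of the reduced dimension method itself, since that matrix also yields the projection onto $\ker A$. Within the range of Theorem 2, each further factorization is worth one more factor $n/k^2$, up to logarithms and powers of $r$.

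The lower bound is proved only for deterministic methods. The upper bound counts calls rather than arithmetic operations, because Algorithm 1 solves auxiliary convex programs exactly. We leave open the randomized case, the removal of the factor $r\log^2n$ in Corollary 1, and an inexpensive implementation of Algorithm 1.
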